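\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\UU}{\mathfrak{U}}
\newcommand{\dD}{\dot{\Delta}}
\newcommand{\dN}{\dot{\nabla}}
\newcommand{\bbox}{\blacksquare}
\newcommand{\bdia}{\blacklozenge}
\newcommand{\lr}[1]{\langle #1 \rangle}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{Strong contingency over Horn classes of frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
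In this paper, we ask whether the logic of strong contingency is decidable over Horn classes, that is, classes of frames defined by finitely many universal Horn sentences. It turns out that it is decidable over every Horn class, and over the serial frames of every Horn class. However, there is a Horn class over which the logic of contingency and the logic of strong contingency are both the minimal ones, while the logic with both operators is undecidable. Over the serial frames of the same class, the logic of weak necessity alone is undecidable. In contrast, the language with necessity, contingency, weak necessity and strong contingency together is decidable over every reflexive, symmetric, transitive or Euclidean Horn class, with or without seriality. This determines, for each combination of these four operators and five frame properties, whether adding Horn conditions can lead to undecidability.
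\end{abstract}

\section{Introduction}

Many frame properties in modal logic have a common shape: if certain arrows are present, then so is another one. Reflexivity, symmetry, transitivity and Euclideanity are all of this kind, in that they are expressed by universal Horn sentences. We call a class of frames a {\em Horn class}, if it is defined by finitely many such sentences. Confirming a conjecture of Hemaspaandra and Schnoor~\cite{HS08}, Michaliszyn and Otop showed that standard modal logic is decidable over every Horn class, and determined its complexity~\cite{MO12,MOK15}. Since non-contingency $\Delta$ is definable with necessity $\Box$, decidability carries over to contingency logic~\cite{MR66,FWD15}. Proof systems for contingency logic over a large family of Horn classes can be found in~\cite{SWZ26}.

On the one hand, this decidability theorem is known to be fragile. It fails if there are two accessibility relations~\cite{MOK15}, and it fails if inequality is allowed in the frame conditions~\cite{MO12}.

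On the other hand, there are natural operators that have an inequality in their truth conditions. A formula is {\em weakly necessary} ($\boxdot$), if it holds at all accessible worlds except possibly the actual one~\cite{Chen20,Fan23}. Recently, Fan~\cite{Fan26} has introduced the corresponding notion of {\em strong contingency} ($\dN$), with its negation {\em weak non-contingency} ($\dD$): a formula is strongly contingent, if the accessible worlds other than the actual one disagree about it. He axiomatizes this notion over the classes of all, serial, reflexive and symmetric frames, by deleting reflexive arrows and so reducing it to contingency. He also shows that the usual transitive and Euclidean axioms do not survive this reduction, and proposes to study $\dD$ together with $\Delta$ or $\Box$.

This leads us to ask whether an inequality in the truth conditions is as harmful as an inequality in the frame conditions. Is the logic of strong contingency decidable over every Horn class? The answer is positive, but only just. The table below shows which languages are decidable over {\em every} Horn class, once the frames are also required to have the property on the left.
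\[
\begin{array}{|l|c|c|c|c|}
\hline
 & \LL(\Box),\ \LL(\Delta) & \LL(\dD) & \LL(\boxdot) & \LL(\Delta,\dD),\ \LL(\Box,\boxdot)\\
\hline
\text{none} & \text{yes} & \text{yes} & \text{yes} & \textbf{no}\\
\text{serial} & \text{yes} & \text{yes} & \textbf{no} & \textbf{no}\\
\text{reflexive} & \text{yes} & \text{yes} & \text{yes} & \text{yes}\\
\text{symmetric} & \text{yes} & \text{yes} & \text{yes} & \text{yes}\\
\text{transitive} & \text{yes} & \text{yes} & \text{yes} & \text{yes}\\
\text{Euclidean} & \text{yes} & \text{yes} & \text{yes} & \text{yes}\\
\hline
\end{array}
\]
The first column is essentially the theorem of Michaliszyn and Otop. All negative entries are witnessed by a single class, defined by six Horn sentences with one relation and no equality. Over this class, contingency and strong contingency each have their minimal logic, and these two logics differ only in notation. Nevertheless, the logic of the two together is undecidable.

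The negative results encode the domino problem. We use a spy point, as in~\cite{BS95}, and nested path conditions of the kind that makes grammar logics undecidable~\cite{BGM98}. Reflexive worlds serve as markers, as they do in the non-Horn conditions of~\cite{HS11}. For the positive results, we analyse Horn conditions by homomorphisms, as in~\cite{HS08}, and divide them into three kinds, which is a coarse form of the classification in~\cite{MO12}. The new difficulty is that a reflexive world may no longer be copied freely, since the frame conditions may force one copy to see another. We identify certain copies, and show that the resulting frames are definable in trees, in the main case by Kruskal's theorem. This gives one algorithm which takes the frame conditions as part of its input, but it gives no complexity bounds.

The paper is organized in the following way. Section~\ref{sec.syntax} fixes the languages and the frame classes. Section~\ref{sec.undec} proves the undecidability results. Section~\ref{sec.free} develops the tools for the decidability results, which are proved in Section~\ref{sec.dec}. Section~\ref{sec.conclusion} lists some open questions.

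\section{Syntax and Semantics}\label{sec.syntax}

We fix a countably infinite set of propositional variables.

\begin{definition}
The language $\LL$ is given by
\[
\phi ::= p\mid\neg\phi\mid(\phi\land\phi)\mid\Box\phi\mid\Delta\phi\mid\boxdot\phi\mid\dD\phi.
\]
For a set $O$ of these four operators, $\LL(O)$ is the fragment whose modal operators lie in $O$. We abbreviate $\neg\Delta\phi$ and $\neg\dD\phi$ as $\nabla\phi$ and $\dN\phi$.
\end{definition}

Frames $\lr{W,R}$ and models $\M=\lr{W,R,V}$ are as usual. If $xRy$, we say that $x$ {\em sees} $y$. The members of $R(x)=\{y\mid xRy\}$ are the {\em successors} of $x$, and those of $R(x)\setminus\{x\}$ are its {\em other successors}. A {\em walk} of length $n$ is a sequence $x_0Rx_1R\cdots Rx_n$, where repetitions are allowed. In this case we write $x_0R^nx_n$, and say that $x_n$ is {\em reachable} from $x_0$.

\begin{definition}
The modal operators are interpreted as in~\cite{Fan26}.
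\[
\begin{array}{|lll|}
\hline
\M,w\vDash\Box\phi & \iff & \text{all successors of $w$ satisfy $\phi$}\\
\M,w\vDash\Delta\phi & \iff & \text{all successors of $w$ agree on $\phi$}\\
\M,w\vDash\boxdot\phi & \iff & \text{all other successors of $w$ satisfy $\phi$}\\
\M,w\vDash\dD\phi & \iff & \text{all other successors of $w$ agree on $\phi$}\\
\hline
\end{array}
\]
\end{definition}

Thus $\Delta\phi$ is equivalent to $\Box\phi\vee\Box\neg\phi$, and $\dD\phi$ to $\boxdot\phi\vee\boxdot\neg\phi$.

\begin{definition}
An {\em atom} is a formula $xRy$ or $x=y$. A {\em Horn sentence} is the universal closure of a formula $\alpha_1\land\cdots\land\alpha_n\to\beta$, where $n\geq0$, each $\alpha_i$ is an atom, and $\beta$ is an atom or $\bot$. A {\em Horn class} is the class of all frames satisfying a finite set of Horn sentences. A class is called reflexive (symmetric, etc.), if all its frames are. We write $\CC^{D}$ for the class of serial frames in $\CC$.
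\end{definition}

A language is {\em decidable over} a class, if it is decidable whether a given formula is satisfiable in a model based on a frame of that class. Our positive results cover global assumptions as well. A {\em model of a pair} $(\gamma,\phi)$ is a model in which $\gamma$ is true everywhere and $\phi$ is true somewhere.

Deleting reflexive arrows has no effect on the truth of $\LL(\boxdot,\dD)$-formulas. Still, there are two ways to force such an arrow, both immediate from the semantics.

\begin{fact}\label{fact.loop}
For any variable $d$, the formula $\lambda_1=\nabla d\land\dD d$ is true only at reflexive worlds. In serial models, so is the formula $\lambda_2=\boxdot\bot$.
\end{fact}

\section{Undecidability}\label{sec.undec}

In this section, we define a Horn class whose conditions have an effect only in the presence of reflexive worlds, and then use Fact~\ref{fact.loop} to supply such worlds.

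\subsection{The class $\UU$}

Call a world {\em marked}, if it sees a reflexive world. Write $xM_jy$, if $x$ and $y$ are marked and $xR^jy$. We compose relations from left to right.

\begin{definition}
$\UU$ is the class of frames satisfying the following conditions, for $j\in\{1,2\}$ and $n\in\{4,8\}$.
\begin{itemize}
\item[(U1)] If $x\,(M_jR^8M_{3-j}R)\,z$, then $xRz$.
\item[(U2)] If $gM_3h$ and $h\,(R^nM_jR)\,z$, then $hRz$.
\end{itemize}
\end{definition}

When the existential quantifiers in the antecedents are pulled out, these become six Horn sentences without equality. Let ${\bf K}^{\Delta}$ and ${\bf K}^{\dD}$ be the logics of the class of all frames in $\LL(\Delta)$ and $\LL(\dD)$, respectively.

\begin{proposition}\label{prop.minimal}
Over $\UU$, and also over $\UU^D$, the valid $\LL(\Delta)$-formulas are those of ${\bf K}^{\Delta}$, and the valid $\LL(\dD)$-formulas are those of ${\bf K}^{\dD}$.
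\end{proposition}

\begin{proof}
Every satisfiable formula of $\LL(\Delta)$ or of $\LL(\dD)$ has an irreflexive model~\cite[Sections~5 and~6]{Fan26}. Attaching a new infinite path to each world without successors makes this model serial and keeps it irreflexive. It does not change the truth of such formulas at the old worlds. Finally, irreflexive frames have no marked worlds, so they belong to $\UU$.
\end{proof}

\subsection{Encoding the domino problem}

A {\em domino system} is a finite set of tiles with two binary relations $\mathsf{H}$ and $\mathsf{V}$. A {\em tiling} of a subset of $\mathbb{Z}^2$ assigns tiles to its points so that each tile is $\mathsf{H}$-related to its right neighbour and $\mathsf{V}$-related to its upper neighbour, whenever these exist. It is undecidable whether a given system tiles $\mathbb{Z}^2$~\cite{Berger66}. By compactness, it does so iff it tiles arbitrarily large squares.

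We traverse a cone row by row, changing direction after each row. Row $n$ has the positions $(n,0),\dots,(n,n)$. Its {\em direction} $j(n)$ is $1$ if $n$ is even, and $2$ if $n$ is odd. Position $(n,i)$ stands for the point
\[
(i-\tfrac{n}{2},\,n)\ \text{ if $n$ is even},\qquad(\tfrac{n-1}{2}-i,\,n)\ \text{ if $n$ is odd}.
\]
So the upper neighbour of position $(n,i)$ is position $(n+1,n-i)$, and the cone contains arbitrarily large squares.

Fix a domino system, and put $\mathsf{H}_1=\mathsf{H}$ and $\mathsf{H}_2=\mathsf{H}^{-1}$. A {\em state} consists of a tile, a direction in $\{1,2\}$, and a subset of the flags {\em first}, {\em penultimate} and {\em last}. It is {\em initial}, if it has direction $1$ and is both first and last. For states $s,s'$ with tiles $t,t'$, we write
\begin{itemize}
\item $s\triangleright s'$, if they have the same direction $j$, $t\mathsf{H}_jt'$, and $s'$ is last whenever $s$ is penultimate;
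\item $s\uparrow s'$, if they have different directions, $t\mathsf{V}t'$, $s'$ is not last, $s'$ is penultimate whenever $s$ is first, and $s'$ is first whenever $s$ is last.
\end{itemize}

We use a variable $p_s$ for each state $s$, and a further variable $d$. Worlds where $d$ is false are called {\em proper}. In the spirit of the almost-definability schema of~\cite{Fan26}, define
\[
\bdia\psi=\dN(\neg d\land\psi),\qquad\bbox\psi=\psi\land\dN d\land\dD(d\vee\psi).
\]
If $\bdia\psi$ is true at $x$, then $\psi$ is true at some proper other successor of $x$. If $\bbox\psi$ is true at $x$, then $\psi$ is true at $x$ and at all proper successors of $x$. Both converses hold when $x$ satisfies $\dN d$.

Let $\lambda$ be $\lambda_1$ or $\lambda_2$, and let $\mu=\bdia\lambda$. For a state $s$ with direction $j$, put
\begin{align*}
\sigma_s&=\mu\land\nu_s\land\bbox\bigwedge\{\neg p_{s'}\mid\text{not }s\uparrow s'\},\\
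\nu_s&=\begin{cases}
\bdia^j\big(\mu\land\bdia\bigvee_{s\triangleright s'}p_{s'}\big)&\text{if $s$ is not last},\\[2pt]
\bdia\bigvee_{s\uparrow s'}(p_{s'}\land\bdia^3\sigma_{s'})&\text{if $s$ is last}.
\end{cases}
\end{align*}
This is not circular, because $s\uparrow s'$ implies that $s'$ is not last. Finally, put
\[
\theta(\lambda)=\mu\land\bdia^3\Big(\mu\land\bdia\bigvee_{s\text{ initial}}p_s\ \land\ \bbox\bigwedge_s(p_s\to\bdia^3\sigma_s)\Big).
\]

\begin{lemma}\label{lem.sound}
If $\theta(\lambda_1)$ is satisfiable over $\UU$, or $\theta(\lambda_2)$ is satisfiable over $\UU^D$, then the system tiles $\mathbb{Z}^2$.
\end{lemma}

\begin{proof}
In either case, worlds satisfying $\mu$ are marked, by Fact~\ref{fact.loop}. Let the formula be true at $g$, and let $h$ witness its outermost $\bdia^3$. Then $gM_3h$.

Call a triple $(e,x,s)$ a {\em cell}, if $e$ is a proper world satisfying $p_s$, $x$ satisfies $\sigma_s$, $eR^3x$, and $hR^4x$ or $hR^8x$. Call it {\em direct}, if also $hRe$. By the last conjunct true at $h$, every proper successor $e$ of $h$ satisfying $p_s$ extends to a direct cell $(e,x,s)$. We have the following.
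\begin{itemize}
\item[(1)] There is a direct cell with an initial state.
\item[(2)] If $(e,x,s)$ is a cell, and $s$ has direction $j$ and is not last, then there is a direct cell $(e',x',s')$ with $s\triangleright s'$ and $x(M_jR)e'$. Indeed, $\nu_s$ provides $e'$ and $s'$, and (U2) gives $hRe'$.
\item[(3)] If $(e,x,s)$ is a direct cell and $s$ is last, then there is a cell $(e',x',s')$ with $xRe'$. Indeed, $\nu_s$ provides it, and $hR^8x'$.
\item[(4)] If $(e,x,s)$ and $(e',x',s')$ are cells with $xRe'$, then $s\uparrow s'$. This is due to the last conjunct of $\sigma_s$.
\end{itemize}

We construct cells $c_{n,i}=(e_{n,i},x_{n,i},s_{n,i})$ for $0\leq i\leq n$. The states of row $n$ will have direction $j(n)$, each $c_{n,i+1}$ will come from $c_{n,i}$ by (2), $s_{n,0}$ will be first, and $c_{n,n}$ will be direct with a last state. Moreover, we will have $x_{n,i}Re_{n+1,n-i}$.

Row $0$ is given by (1). Suppose that row $n$ has been constructed, and let $j=j(n)$. Applying (3) to $c_{n,n}$ gives $c_{n+1,0}$. By (4), its state is first and has direction $3-j$. Now suppose that $l\leq n$ and that we have $c_{n+1,l}$ with $x_{n,n-l}Re_{n+1,l}$. By (4), its state is not last, so (2) gives $c_{n+1,l+1}$. If $l<n$, then
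\[
x_{n,n-l-1}\ (M_jR)\ e_{n,n-l}\ R^3\ x_{n,n-l}\ R\ e_{n+1,l}\ R^3\ x_{n+1,l}\ (M_{3-j}R)\ e_{n+1,l+1},
\]
so (U1) gives $x_{n,n-l-1}Re_{n+1,l+1}$, and we can continue. If $l=n$, then $s_{n,0}\uparrow s_{n+1,n}$. Hence $s_{n+1,n}$ is penultimate and $s_{n+1,n+1}$ is last, which completes the row.

By (2) and (4), the tiles of the states $s_{n,i}$ form a tiling of the cone. Therefore the system tiles $\mathbb{Z}^2$.
\end{proof}

\begin{lemma}\label{lem.complete}
If the system tiles $\mathbb{Z}^2$, then both $\theta(\lambda_1)$ and $\theta(\lambda_2)$ are satisfiable over $\UU^D$.
\end{lemma}

\begin{proof}
We start with an infinite path, called the {\em spine}. It begins with $g\to\cdot\to\cdot\to h$, and continues through one block for each position, in the order $(0,0),(1,0),(1,1),(2,0),\dots$. The block of $(n,i)$ is
\[
e_{n,i}\to\cdot\to\cdot\to x_{n,i},
\]
followed, if $i<n$, by $j(n)$ further worlds, the last of which is $y_{n,i}$. We add the arrows $h\to e_{n,i}$ and $x_{n,i}\to e_{n+1,n-i}$ for all positions. For $i=n$, the latter arrow is already present.

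There are three worlds $\ell,d_0,d_1$ off the spine. The world $\ell$ sees itself, and $d_0$ and $d_1$ see each other. Every spine world sees $d_0$ and $d_1$. The worlds $g$, $h$, $x_{n,i}$ and $y_{n,i}$ see $\ell$. In the case of $\lambda_1$, we also let $\ell$ see $d_0$ and $d_1$. The frame is serial, and $\ell$ is its only reflexive world.

We show that it belongs to $\UU$. Each of (U1) and (U2) asks for an arrow from a marked world to the end $z$ of a walk starting there. A marked world sees every world off the spine that is reachable from it, so we may assume that $z$ is on the spine. As no arrow returns to the spine, the whole walk is then on the spine. The only pairs of spine worlds in $M_1$, $M_2$ or $M_3$ are $(x_{n,i},y_{n,i})\in M_{j(n)}$ and $(g,h)\in M_3$.
\begin{itemize}
\item In (U2), the walk therefore starts at $h$, and $z$ is the spine successor of some $y_{n,i}$. So $z=e_{n,i+1}$, and $hRz$.
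\item In (U1), the walk goes from some $x_{n,i}$ to $y_{n,i}$, and four steps later it is at $x_{n,i+1}$. After four more steps, it must be at some $x_{n',i'}$. Going through $y_{n,i+1}$ would take at least five steps, so it goes through $e_{n+1,n-i-1}$ to $x_{n+1,n-i-1}$. Hence $z=e_{n+1,n-i}$, and $x_{n,i}Rz$.
\end{itemize}

Now fix a tiling. Let $s_{n,i}$ have the tile at position $(n,i)$ and direction $j(n)$, and let it be first iff $i=0$, penultimate iff $i=n-1$, and last iff $i=n$. Then $s_{0,0}$ is initial, $s_{n,i}\triangleright s_{n,i+1}$ for $i<n$, and $s_{n,i}\uparrow s_{n+1,n-i}$. Make $d$ true exactly at $d_0$ and $d_1$, and $p_s$ true exactly at the worlds $e_{n,i}$ with $s_{n,i}=s$. Then $\lambda$ is true at $\ell$. Also, $\dN d$ is true throughout the spine, so $\bdia$ and $\bbox$ have their intended meanings there. It follows that $\sigma_{s_{n,i}}$ is true at $x_{n,i}$, first for $i<n$ and then for $i=n$. Therefore $\theta(\lambda)$ is true at $g$.
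\end{proof}

Note that $\theta(\lambda_1)\in\LL(\Delta,\dD)$, and that $\theta(\lambda_2)$ can be effectively rewritten in $\LL(\boxdot)$. The two lemmas thus give the following.

\begin{theorem}\label{thm.undec}
$\LL(\Delta,\dD)$ is undecidable over $\UU$ and over $\UU^D$, and $\LL(\boxdot)$ is undecidable over $\UU^D$.
\end{theorem}

\section{Free Frames}\label{sec.free}

We now prepare for the positive results. Our strategy is to replace a given model by one whose frame is definable in a tree. From now on, $\CC$ is a Horn class.

\subsection{Presentations}

\begin{definition}
A {\em presentation} on a nonempty set $A$ of {\em nodes} is a set $D$ of atoms $uRv$ and $u=v$ with $u,v\in A$. A {\em solution} of $D$ is a map from $A$ into a frame in $\CC$ that makes all atoms of $D$ true. We say that $D$ {\em forces} an atom $\alpha$, notation $D\Vdash\alpha$, if every solution makes $\alpha$ true. The {\em free frame} $\F_D$ consists of the classes $[u]$ of the equivalence relation $D\Vdash u=v$, where $[u]$ sees $[v]$ iff $D\Vdash uRv$.
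\end{definition}

The following properties are standard.

\begin{lemma}\label{lem.free}\
\begin{itemize}
\item[(1)] If $D$ has a solution, then $\F_D\in\CC$.
\item[(2)] If $D\Vdash\alpha$, then some finite subset of $D$ forces $\alpha$.
\item[(3)] If a map of nodes sends each atom in $D$ to an atom forced by $D'$, then it sends each atom forced by $D$ to an atom forced by $D'$.
\end{itemize}
\end{lemma}

\begin{proof}
For (1), if the premises of an instance of a defining sentence are forced, then they hold under every solution. So its conclusion holds under every solution, and it is not $\bot$, as there is a solution. Item (2) is first-order compactness, with the nodes as constants. For (3), compose the map with the solutions of $D'$.
\end{proof}

\subsection{Tree-definable frames}

A {\em tree} is a nonempty prefix-closed subset of $\{1,\dots,b\}^*$, for some finite $b$. Every node counts as its own ancestor and descendant. Distances are measured in the underlying undirected graph, and nodes at distance $1$ are {\em adjacent}. We write $E_T$ for the presentation consisting of the atoms $uRv$ with $v$ a child of $u$ in the tree $T$.

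\begin{definition}
A frame is {\em tree-definable}, if it is isomorphic to $\lr{T/\epsilon,\rho/\epsilon}$, where $T$ is a tree, $\epsilon$ is an equivalence relation on $T$, $\rho$ is a binary relation respecting $\epsilon$, and both relations are definable in monadic second-order logic (MSO) from the successor functions and finitely many sets of nodes. These sets, the {\em parameters}, may be arbitrary.
\end{definition}

\begin{lemma}\label{lem.algorithm}
There is a procedure which, given the sentences defining $\CC$ and a pair $(\gamma,\phi)$, answers `no' if the pair has no model over $\CC$, answers `yes' if it has a model on a tree-definable frame in $\CC$, and never answers wrongly whether it has a model over $\CC$. The same holds for $\CC^D$.
\end{lemma}

\begin{proof}
Being a model of the pair over $\CC$ (or $\CC^D$) is expressed by a first-order sentence $\chi$. We run two searches in parallel. The first looks for a proof of $\neg\chi$. The second goes through all numbers $b$ and all pairs of MSO formulas, and asks whether, for some tree in $\{1,\dots,b\}^*$, some parameters and some valuation, these formulas define a model of $\chi$. Each such question is an MSO sentence about the full $b$-ary tree, and is thus decidable by Rabin's theorem~\cite{Rabin69}.
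\end{proof}

\begin{lemma}\label{lem.local}
Let $D$ be a presentation on a tree. Suppose that there are a finite set $K$ of nodes and a number $c$ such that every forced atom either mentions a node in $K$ or relates nodes at distance at most $c$. Then $\F_D$ is tree-definable.
\end{lemma}

\begin{proof}
Let $\rho$ be either of the two forced relations. It is definable from the sets $\{t\mid(ta,ta')\in\rho\}$, for words $a,a'$ of length at most $c$, together with the sets $\{t\}$, $\rho(t)$ and $\rho^{-1}(t)$, for $t\in K$.
\end{proof}

\subsection{Three kinds of Horn classes}

Call a world {\em $m$-deep}, if a walk of length $m$ ends at it, and {\em $m$-high}, if a walk of length $m$ starts at it. Successors of $m$-deep worlds are $m$-deep, predecessors of $m$-high worlds are $m$-high, and reflexive worlds are both.

\begin{definition}\label{def.kinds}\
\begin{itemize}
\item $\CC$ {\em has shortcuts}, if there are $k,m\geq1$ such that, in all its frames, $xR^{k+1}y$ implies $xRy$ whenever $x$ is $m$-deep and $y$ is $m$-high.
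\item $\CC$ is {\em merging}, if there is $m\geq1$ such that, in all its frames, $xRy$ and $xR^2z$ imply $yRz$ whenever $x$ is $m$-deep and $y,z$ are $m$-high.
\item $\CC$ is {\em thin}, if for every tree $T$, each atom forced by $E_T$ relates nodes at distance at most $1$.
\end{itemize}
\end{definition}

For instance, transitive classes have shortcuts, Euclidean classes are merging, and $\UU$ is thin.

\begin{proposition}\label{prop.kinds}
Every Horn class has shortcuts, is merging, or is thin.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem.free}(3) throughout. Let $Z=\{iR(i+1)\mid i\in\mathbb{Z}\}$ and $J=\{n\mid Z\Vdash0Rn\}$. By translation, $Z\Vdash iRj$ iff $j-i\in J$. If $n\in J$, then the map $i\mapsto ni$ shows that $n^2\in J$. So if $J\not\subseteq\{-1,0,1\}$, then $J$ contains some $k+1\geq2$, and $\CC$ has shortcuts by Lemma~\ref{lem.free}(2).

Assume now that $J\subseteq\{-1,0,1\}$ and that $\CC$ is not thin. Then some $E_T$ forces an atom between nodes $u,v$ at distance at least $2$. We may assume that it is $uRv$, for if it is $u=v$, we can give $v$ a new child $v'$ and use $uRv'$. The depth map shows that $\mathrm{depth}(v)-\mathrm{depth}(u)\in J$, so $v$ is not a descendant of $u$. If $-1\in J$, then mapping each node to its distance from $u$ shows that $J$ contains a number greater than $1$. Hence $-1\notin J$. If $0\in J$, then mapping the descendants of $u$ to $1$ and all other nodes to $0$ shows that $-1\in J$. Hence $J=\{1\}$, and $\mathrm{depth}(v)=\mathrm{depth}(u)+1$.

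Let $Y$ consist of $a_nRa_{n+1}$ for $n\in\mathbb{Z}$, $a_0Rb_1$, and $b_nRb_{n+1}$ for $n\geq1$. Send a node of depth $\mathrm{depth}(u)-1+n$ to $b_n$ if it is a descendant of $u$, and to $a_n$ otherwise. This shows that $Y\Vdash b_1Ra_2$. By Lemma~\ref{lem.free}(2), $\CC$ is merging.
\end{proof}

\subsection{Transferring truth}

From here until Theorem~\ref{thm.dec}, we fix a model $\M=\lr{W,R,V}$ of a pair $(\gamma,\phi)$ over $\CC$, and a world $w$ satisfying $\phi$. A {\em replacement} of $\M$ is a model of the pair on a tree-definable frame in $\CC$. It is {\em faithful}, if it is serial in case $\M$ is.

The {\em type} of a world is the set of subformulas of $\gamma$ and $\phi$ true at it. A world is {\em critical}, if it is reflexive and none of its other successors has its type. Thus distinct critical worlds of the same type do not see each other.

If $f$ is a solution of $D$ in $\lr{W,R}$, then $f(u)$ depends only on $[u]$. We let $\N_D$ be the model on $\F_D$ in which $[u]$ satisfies the same variables as $f(u)$. The type of a node $u$, or of $[u]$, is by definition that of $f(u)$. A node is called reflexive, irreflexive or critical, if its image under $f$ is.

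\begin{lemma}\label{lem.transfer}
Consider the following conditions on all nodes $u,v$.
\begin{itemize}
\item[(Wit)] For every other successor $x$ of $f(u)$, there is a node $t$ of the type of $x$ with $f(t)\neq f(u)$ and $D\Vdash uRt$.
\item[(Crit)] If $D\Vdash uRv$ and $f(u)=f(v)$ is critical, then $D\Vdash u=v$.
\item[(Loop)] If $u$ is reflexive, then $D\Vdash uRu$.
\end{itemize}
Under (Wit) and (Crit), $[u]$ and $f(u)$ agree on all subformulas of $\gamma$ and $\phi$ in $\LL(\boxdot,\dD)$. If (Loop) also holds, then they agree on all subformulas, and $\N_D$ is serial if $\M$ is.
\end{lemma}

\begin{proof}
We claim that the same types occur among the other successors of $[u]$ and among those of $f(u)$. One inclusion is (Wit). Conversely, let $[v]$ be a successor of $[u]$ other than $[u]$. Then $f(u)Rf(v)$. If $f(v)\neq f(u)$, we are done. Otherwise $f(u)$ is reflexive, and by (Crit) it is not critical, so it has another successor of its own type.

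Under (Loop), $[u]$ sees itself iff $f(u)$ does, so the same types also occur among all successors. The lemma now follows by induction on formulas.
\end{proof}

For each world $x$, choose a set $S(x)$ of other successors of $x$ that contains exactly one world of each type occurring among them. The {\em witness tree} $T$ consists of the sequences $(x_0,\dots,x_n)$ with $x_0=w$ and $x_{i+1}\in S(x_i)$, and $f$ sends a sequence to its last member. Since the sets $S(x)$ have bounded size, we may regard $T$ as a tree in the above sense. Put
\[
D_0=E_T\cup\{uRu\mid u\text{ is reflexive}\}.
\]
Then $f$ is a solution of $D_0$, and adjacent nodes have different images. Moreover, $E_T$ guarantees (Wit), and $D_0$ guarantees (Loop).

\section{Decidability}\label{sec.dec}

In this section, we construct replacements for each of the three kinds of Horn classes, and then for symmetric classes. Only the thin classes call for a restriction on the language.

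\subsection{Thin classes}

\begin{proposition}\label{prop.thin}
Let $\CC$ be thin. If $\gamma,\phi\in\LL(\boxdot,\dD)$, then $\M$ has a replacement. Moreover, $\M$ has a faithful replacement in each of the following cases:
\begin{itemize}
\item[(a)] $\gamma,\phi\in\LL$, and $\CC$ is reflexive or $\M$ is irreflexive;
\item[(b)] $\gamma,\phi\in\LL(\Box,\Delta)$;
\item[(c)] $\gamma,\phi\in\LL(\dD)$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $D=E_T$. By Lemmas~\ref{lem.free} and~\ref{lem.local}, $\F_D$ is a tree-definable frame in $\CC$. Condition (Crit) holds, since adjacent nodes have different images. In case (a), (Loop) holds as well. So Lemma~\ref{lem.transfer} gives the first claim and (a). In the remaining cases we use the same construction, but enlarge the sets $S(x)$ before forming $T$.

For (b), add $x$ to $S(x)$ whenever $x$ is reflexive. Then the same types occur among the successors of $[u]$ and of $f(u)$, which suffices for $\Box$, $\Delta$ and seriality.

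For (c), add $x$ to $S(x)$ only when $R(x)=\{x\}$. If $\M$ is serial, then every node has a child. If $R(f(u))=\{f(u)\}$, then all successors of $[u]$ have the image $f(u)$. So, in the induction on formulas, each subformula $\dD\psi$ is true at both $[u]$ and $f(u)$. For any other node $u$, the adjacent nodes still have images different from $f(u)$, and the proof of Lemma~\ref{lem.transfer} applies.
\end{proof}

\subsection{Classes with shortcuts}

We use Kruskal's theorem~\cite{Kruskal60} in the following form. Every set of finite rooted trees, labelled from a fixed finite set, has a finite subset $B$ such that each tree in the set admits a map from some member of $B$ that preserves labels and the proper ancestor relation.

\begin{proposition}\label{prop.shortcuts}
If $\CC$ has shortcuts, then $\M$ has a faithful replacement.
\end{proposition}

\begin{proof}
Let $k,m$ be as in Def.~\ref{def.kinds}. By induction on $n$, $xR^{nk+1}y$ implies $xRy$ whenever $x$ is $m$-deep and $y$ is $m$-high. Since a walk can be prolonged at a reflexive world, we obtain:
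\begin{center}
$(\ast)$\quad an $m$-deep world sees every reflexive world reachable from it.
\end{center}

We define an equivalence relation $\sim$ on the critical nodes of $T$ in two cases.

{\em Case 1: $f(T)$ contains finitely many critical worlds.} Let $u\sim v$ iff $f(u)=f(v)$.

{\em Case 2: it contains infinitely many.} The {\em component} of a world is its class under mutual reachability in $\M$. For a reflexive node $u$, let $e(u)$ be its ancestor of least depth whose image is in the component of $f(u)$. Let $u\sim v$ iff $f(u)=f(v)$ and $e(u)=e(v)$.

Put $D=D_0\cup\{u=v\mid u\sim v\}$. Then $f$ is a solution, and (Wit) and (Loop) hold. It remains to show (Crit) and tree-definability.

\medskip
{\em Step 1: (Crit) holds.} This is trivial in Case 1, so consider Case 2. For reflexive $u$, let $T_u$ be the set of descendants of $e(u)$. This set is closed under $\sim$. Indeed, let $s\in T_u$ and $s\sim t$. Both $e(s)$ and $e(u)$ are ancestors of $s$. If $e(s)$ were a proper ancestor of $e(u)$, then $f(e(u))$ would lie on a walk from $f(e(s))$ to $f(s)$, so these worlds would share a component, against the choice of $e(u)$. Hence $e(t)=e(s)\in T_u$, and $t\in T_u$.

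Suppose that $f(u)=f(v)$ is critical and $u\not\sim v$. Then $v\notin T_u$, for otherwise $e(v)=e(u)$. We show that $D\nVdash uRv$.

If $\M$ has reflexive worlds $a,b$ with $aRb$ but not $bRa$, then sending $T_u$ to $b$ and all other nodes to $a$ is a solution refuting $uRv$.

Otherwise, by $(\ast)$, a reflexive world reachable from a reflexive world lies in the component of the latter. So if $s,t$ are reflexive nodes with $e(t)\in T_s$, then $e(t)=e(s)$. In other words, the sets $T_s$ are pairwise equal or disjoint. Fix $n$. There are finitely many types, and finitely many nodes of depth at most $m+n$. Hence some node of depth $m+n$ has two descendants whose images $a,b$ are distinct critical worlds of the same type. Let $y_0,\dots,y_n$ be the images of its ancestors of depths $m,\dots,m+n$. By $(\ast)$, each $y_i$ sees both $a$ and $b$. Send $T_u$ to $b$, all other sets $T_s$ to $a$, and each remaining node of depth $i\leq n$ to $y_i$. This makes true all atoms of $D$ between nodes of depth at most $n$, and it refutes $uRv$, as $b$ does not see $a$. Since $n$ is arbitrary, $D\nVdash uRv$ by Lemma~\ref{lem.free}(2).

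\medskip
{\em Step 2: $\F_D$ is tree-definable.} The {\em colour} of a node $t$ records its type, whether it is reflexive, and whether it is critical. In Case 1, it also records $f(t)$ if $t$ is critical. In Case 2, it also records the set of types of the critical worlds in the component of $f(t)$. There are finitely many colours.

Every map between ancestor-closed subsets of $T$ that preserves colours and the ancestor relation preserves $\sim$. This is clear in Case 1. In Case 2, it holds because $u\sim v$ iff $u,v$ are critical nodes of the same type and have a common ancestor $t$ such that the component of $f(t)$ contains a critical world $c$ of that type. For the direction from right to left, note that $c$ sees $f(u)$ and $f(v)$ by $(\ast)$, so $f(u)=c=f(v)$.

Call a node {\em tall}, if it is the root or has a descendant at distance $m$. The tall nodes are closed under ancestors. The {\em bag} of a tall node $t$ consists of the nodes whose deepest tall ancestor is $t$. They have the form $ta$, for words $a$ of length at most $m$. The {\em label} of $t$ records these words, the colour of each $ta$, the number $\min(\mathrm{depth}(t),m+1)$, and $\mathrm{depth}(t)$ modulo $k$. There are finitely many labels.

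Let $U$ be a finite ancestor-closed set of tall nodes, let $\hat U$ be the union of their bags, and let $D_U$ be the restriction of $D$ to $\hat U$. An {\em embedding} of $U$ is a map $h$ from $U$ to the tall nodes that preserves labels and the proper ancestor relation. We extend it to $\hat U$ by $h(ta)=h(t)a$. The extension preserves colours and the ancestor relation.

We claim that $h$ sends each atom of $D_U$ to an atom forced by $D$. Equalities, reflexive arrows and arrows within a bag go to atoms of $D$. There remains an arrow $tRt'$ from a tall node to a tall child. Here $h(t')$ is a descendant of $h(t)$ at distance $nk+1$, for some $n\geq0$. If $\mathrm{depth}(t)<m$, then both depths are preserved, so $n=0$. Otherwise $h(t)$ has depth at least $m$, and $h(t')$ has a descendant at distance $m$. So every solution sends them to an $m$-deep and an $m$-high world, respectively, and $h(t)Rh(t')$ is forced.

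Call $(U,u,v)$ a {\em certificate}, if $u,v\in\hat U$ and $D_U\Vdash uRv$. By Lemma~\ref{lem.free}(2), every forced arrow has a certificate. By the claim and Lemma~\ref{lem.free}(3), $D\Vdash h(u)Rh(v)$ for every certificate $(U,u,v)$ and every embedding $h$ of $U$. Regard certificates as labelled trees, where the label of a node also says whether and where $u$ and $v$ occur in its bag. By Kruskal's theorem, there is a finite set $B$ of certificates such that
\begin{center}
$D\Vdash sRt$ iff $(s,t)=(h(u),h(v))$\\ for some $(U,u,v)\in B$ and some embedding $h$ of $U$.
\end{center}
The right-hand side is expressible in MSO, with one parameter for each label. The same argument applies to forced equalities.
\end{proof}

\subsection{Merging classes}

\begin{proposition}\label{prop.merging}
If $\CC$ is merging, then $\M$ has a faithful replacement.
\end{proposition}

\begin{proof}
Let $m$ be as in Def.~\ref{def.kinds}. We say {\em high} for $m$-high, and {\em low} for not high. Successors of low worlds are low. For an $m$-deep world $x$, let the {\em layer} $L_j(x)$ be the set of high worlds $y$ with $xR^jy$.

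Every world in $L_j(x)$ sees every world in $L_{j+1}(x)$. This is trivial for $j=0$. For the inductive step, let $y\in L_{j+1}(x)$ and $z\in L_{j+2}(x)$. They have predecessors $x'\in L_j(x)$ and $y'\in L_{j+1}(x)$, respectively. By induction hypothesis $x'Ry'$, so $x'R^2z$, and thus $yRz$. It follows that $L_{j+1}(x)$ is the set of high successors of any one member of $L_j(x)$. Consequently,
\begin{center}
$(\dagger)$\quad if $L_i(x)$ meets $L_j(x')$, then $L_{i+n}(x)=L_{j+n}(x')$ for all $n\geq1$.
\end{center}
For each layer $L$, choose a subset $L^\circ$, depending only on the set $L$, that contains two worlds of each type, or all worlds of that type if $L$ has fewer than two.

Let $x_1,\dots,x_r$ be the high worlds among the images of the nodes of $T$ of depth $m$. Call $i$ {\em unbounded}, if the layers $L_j(x_i)$ for $j\geq0$ are nonempty and pairwise disjoint, and {\em bounded} otherwise. By $(\dagger)$, $x_i$ has only finitely many different layers if $i$ is bounded. Let $K$ be the least set of worlds that contains
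\begin{itemize}
\item the images of the nodes of $T$ of depth less than $m$,
\item the members of $L_j(x_i)^\circ$, for all bounded $i$ and all $j$, and
\item the low members of $S(y)$, for all $y\in K$.
\end{itemize}
It is finite, since walks of low worlds have length less than $m$.

For unbounded $i$, let $A_i$ consist of the tuples $(i,j,y_0,\dots,y_n)$ such that $j,n\geq0$, $y_0\in L_j(x_i)^\circ$, and each $y_{l+1}$ is a low member of $S(y_l)$. Note that $n\leq m$. The {\em level} of such a tuple is $j+n$. Our set of nodes is the disjoint union of $K$ and the sets $A_i$. In place of $f$, we use the map $f'$ that is the identity on $K$ and sends each tuple to its last member. Let $D$ consist of the following arrows:
\begin{itemize}
\item all arrows of $\M$ within $K$;
\item $yR(i,0,x_i)$, for unbounded $i$ and $y\in K$ with $yRx_i$ in $\M$;
\item $(i,j,y)R(i,j+1,y')$, for all nodes of this form;
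\item an arrow from each tuple to each of its extensions by one world.
\end{itemize}
Then $f'$ is a solution, and $w\in K$.

For (Wit), let $u$ be a node with image $y$, and let $z\in S(y)$. If $z$ is low, or if $u$ belongs to $K$ by the first clause, then $D$ has an arrow from $u$ to a node with image $z$. Otherwise $u$ comes from some $L_j(x_i)^\circ$, and $z\in L_{j+1}(x_i)\setminus\{y\}$. Then $L_{j+1}(x_i)^\circ$ contains a world of the type of $z$ that differs from $y$, and $D$ has an arrow from $u$ to the corresponding node.

No tuple has a reflexive image, because a reflexive world is high and cannot belong to a layer without belonging to the next one. So all reflexive nodes are in $K$, and (Loop) and (Crit) follow.

Finally, for unbounded $i$, choose $z_{i,j}\in L_j(x_i)$ for each $j$. Necessarily $z_{i,0}=x_i$. Each arrow of $D$ within $A_i$ raises the level by one. So we obtain another solution by fixing $K$ and sending the nodes of $A_i$ of level $j$ to $z_{i,j}$. Hence, if $uRv$ or $u=v$ is forced, where $u\in A_i$ has level $j$ and $v\in A_{i'}$ has level $j'$, then $L_{j'}(x_{i'})$ meets $L_{j+1}(x_i)$ or $L_j(x_i)$. For given unbounded $i,i'$, there is at most one integer $c$ such that some $L_n(x_i)$ meets $L_{n+c}(x_{i'})$, since by $(\dagger)$ two such integers would make two layers of $x_{i'}$ coincide. Thus $|j-j'|$ is bounded. The number of nodes of each level is bounded as well. Listing $K$ first and then the tuples by increasing level, we arrange the nodes in a tree with a single branch to which Lemma~\ref{lem.local} applies.
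\end{proof}

\subsection{Symmetric classes}

A symmetric class may be thin, like $\UU$. Here, however, the effect of reflexive worlds can be described completely.

\begin{proposition}\label{prop.symmetric}
If $\CC$ is symmetric, then $\M$ has a faithful replacement.
\end{proposition}

\begin{proof}
We may assume that $\M$ is generated by $w$. If $\M$ is irreflexive, we use Prop.~\ref{prop.kinds} and Props.~\ref{prop.thin}--\ref{prop.merging}. If $\M$ is reflexive, we use the same results for the Horn class of reflexive frames in $\CC$. So we may assume that $\M$ has a reflexive world $a$ and an irreflexive world $b$ with $aRb$.

Suppose first that some frame in $\CC$ has reflexive worlds $x,y,z$ with $xRyRz$ but not $xRz$. Given nodes $u,v$ of $T$ at distance at least $2$, send $u$ to $x$, $v$ to $z$, and all other nodes to $y$. This is a solution of $D_0$ refuting $uRv$ and $u=v$. So $D_0$ satisfies (Crit), and we are done by Lemmas~\ref{lem.local} and~\ref{lem.transfer}.

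From now on, then, $R$ is transitive on the reflexive worlds of each frame in $\CC$. Let $k\in\{1,2,\dots,\infty\}$ be the supremum of the numbers $n$ such that, in all frames in $\CC$, reflexive worlds joined by a walk of length at most $n$ see each other. If $k$ is finite, fix a walk $y_0,\dots,y_{k+1}$ in some frame in $\CC$ whose ends are reflexive and do not see each other.

The {\em clusters} are the classes of the equivalence relation on reflexive nodes generated by the pairs at distance at most $k$. Then $D_0$ forces all arrows within a cluster. Write $u\sim v$, if $u$ and $v$ are the same node, or are critical nodes of the same type in the same cluster. This implies $f(u)=f(v)$, so $f$ is a solution of $D=D_0\cup\{u=v\mid u\sim v\}$. We now determine the atoms that $D$ forces.

\medskip
{\em (1) Irreflexive nodes.} An arrow between irreflexive nodes $u,v$ is forced iff they are adjacent. For if they are not, we can send both to $b$ and all other nodes to $a$. Sending only $u$ to $b$ shows that $u$ is not forced to equal any other node.

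\medskip
{\em (2) Reflexive nodes.} We claim that no atom is forced between nodes $u,v$ in different clusters. Note that $k$ is finite in this case. Let $\delta(t)$ be the distance from $t$ to a nearest reflexive node. The path from $u$ to $v$ has consecutive nodes $s,t$ with $\delta(s)+1+\delta(t)>k$, for otherwise the nearest reflexive nodes would link $u$ to $v$. Removing the edge between $s$ and $t$ divides $T$ into two sides, and no cluster meets both. Let $i=\min(\delta(s),k)$, so that $k-i\leq\delta(t)$. On the side of $s$, send the nodes at distance $n$ from $s$ to $y_{\max(i-n,0)}$. On the side of $t$, send the nodes at distance $n$ from $t$ to $y_{\min(i+1+n,k+1)}$. The reflexive nodes of the two sides go to $y_0$ and $y_{k+1}$, respectively. So this is a solution, which proves the claim.

Thus an arrow between reflexive nodes is forced iff they share a cluster. In particular, (Crit) holds. If no frame in $\CC$ has two distinct reflexive worlds that see each other, then $u=v$ is also forced iff $u,v$ share a cluster. Otherwise it is forced iff $u\sim v$, since every map to two such worlds that respects $\sim$ is a solution.

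\medskip
{\em (3) Arrows between a reflexive node $u$ and an irreflexive node $v$.} Call $(x,y,z)$ a {\em gap}, if in some frame in $\CC$ we have $xRx$ and $xRyRz$ but not $xRz$. We distinguish three cases.
\begin{itemize}
\item There is no gap. Then $uRv$ is always forced, by induction along the path from $u$ to $v$.
\item There is a gap $(x,y,z)$ with $y$ reflexive. Then $uRv$ is forced iff $v$ is adjacent to some $u'\sim u$. For if it is not, we can send the $\sim$-class of $u$ to $x$, $v$ to $z$, and all other nodes to $y$.
\item There is a gap $(x,y,z)$, but none with a reflexive middle world. Then $uRv$ is forced if $v$ is adjacent to a member of the cluster of $u$. Suppose that it is not so adjacent. We show that $uRv$ is not forced.

If $v$ is adjacent to no reflexive node, send $v$ to $z$, the nodes adjacent to $v$ to $y$, and all other nodes to $x$. Otherwise $v$ is adjacent to a node $u'$ of another cluster. If $k\geq2$, then forcing $uRv$ would force $uRu'$, contrary to (2). If $k=1$, then clusters are connected, and the first node $t$ outside the cluster of $u$ on the path from $u$ to $v$ is irreflexive and different from $v$. Send $t$ to $y_1$, the connected part of $T\setminus\{t\}$ containing $u$ to $y_0$, and all other nodes to $y_2$.
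\end{itemize}

Being in the same cluster is definable in MSO from the set of reflexive nodes. Hence so are all the above descriptions, with the critical nodes of each type as further parameters. By Lemma~\ref{lem.transfer}, $\N_D$ is a faithful replacement.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm.dec}
There is an algorithm which, given the sentences defining a Horn class $\CC$ and a pair $(\gamma,\phi)$, decides whether the pair has a model
\begin{itemize}
\item[(1)] over $\CC$, provided that $\gamma,\phi\in\LL(\boxdot,\dD)$ or $\gamma,\phi\in\LL(\Box,\Delta)$;
\item[(2)] over $\CC^D$, provided that $\gamma,\phi\in\LL(\dD)$ or $\gamma,\phi\in\LL(\Box,\Delta)$;
\item[(3)] over $\CC$ and over $\CC^D$, for arbitrary $\gamma,\phi\in\LL$, provided that $\CC$ is reflexive, symmetric, transitive, Euclidean, or not thin.
\end{itemize}
\end{theorem}

\begin{proof}
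By Lemma~\ref{lem.algorithm}, it suffices that every model of the pair has a replacement, which is faithful when $\CC^D$ is concerned. If $\CC$ has shortcuts or is merging, this follows from Props.~\ref{prop.shortcuts} and~\ref{prop.merging}. This covers the transitive and the Euclidean classes and, by Prop.~\ref{prop.kinds}, all classes that are not thin. Symmetric classes are covered by Prop.~\ref{prop.symmetric}, and the remaining cases by Prop.~\ref{prop.thin}.
\end{proof}

Call a set of operators {\em mixed}, if it meets both $\{\Box,\Delta\}$ and $\{\boxdot,\dD\}$.

\begin{corollary}\label{coro.classification}
Let $O\subseteq\{\Box,\Delta,\boxdot,\dD\}$, and let $\Pi$ be a set of properties among seriality, reflexivity, symmetry, transitivity and Euclideanity. There is a Horn class $\CC$ such that $\LL(O)$ is undecidable over the frames in $\CC$ with the properties in $\Pi$, iff
\begin{itemize}
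\item[(a)] $\Pi$ is empty and $O$ is mixed, or
\item[(b)] $\Pi$ consists of seriality only, and $O$ is mixed or contains $\boxdot$.
\end{itemize}
\end{corollary}

\begin{proof}
If $O$ is mixed, then $\LL(\Delta,\dD)$ translates effectively into $\LL(O)$. So `if' follows from Thm.~\ref{thm.undec}. Conversely, suppose that (a) and (b) fail. If $\Pi$ contains properties other than seriality, add them to the sentences defining $\CC$ and use Thm.~\ref{thm.dec}(3). Otherwise use Thm.~\ref{thm.dec}(1) or (2).
\end{proof}

\section{Conclusion and Future Work}\label{sec.conclusion}

In this paper, we showed that the logic of strong contingency is decidable over every Horn class, with or without seriality. This property is lost when contingency is added, and over serial frames it is also lost when strong contingency is replaced by weak necessity. In both cases the reason is that a formula can then place reflexive worlds where it needs them, and the frame conditions can read the resulting pattern. Each of reflexivity, symmetry, transitivity and Euclideanity restores decidability.

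Some questions are left open. First, one may ask for the complexity of $\LL(\dD)$ over a fixed Horn class, and in particular whether it is always in PSPACE, as it is for $\LL(\Box)$~\cite{MO12}. Second, one may look for the analogue of Coro.~\ref{coro.classification} over finite frames, where $\LL(\Box)$ is again decidable over every Horn class~\cite{MOK15}. Third, by Thm.~\ref{thm.dec}, every Horn class over which $\LL(\Delta,\dD)$ is undecidable is thin. It would be interesting to know exactly which thin classes these are.

\begin{thebibliography}{99}

\bibitem{BGM98}
M.~Baldoni, L.~Giordano, and A.~Martelli.
\newblock A tableau calculus for multimodal logics and some (un)decidability results.
\newblock In {\em Proceedings of TABLEAUX 1998}, pages 44--59, 1998.

\bibitem{Berger66}
R.~Berger.
\newblock The undecidability of the domino problem.
\newblock {\em Memoirs of the American Mathematical Society}, 66, 1966.

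\bibitem{BS95}
P.~Blackburn and J.~Seligman.
\newblock Hybrid languages.
\newblock {\em Journal of Logic, Language and Information}, 4(3):251--272, 1995.

\bibitem{Chen20}
J.~Chen.
\newblock Logics for strong possibility and weak necessity.
\newblock {\em Studies in Logic}, 13(1):53--74, 2020. In Chinese.

\bibitem{Fan23}
J.~Fan.
\newblock Logics of non-actual possible worlds.
\newblock {\em Studies in Logic}, 16(6):17--38, 2023.

\bibitem{Fan26}
J.~Fan.
\newblock A logic of strong contingency.
\newblock arXiv:2611.29182, 2026.

\bibitem{FWD15}
J.~Fan, Y.~Wang, and H.~van Ditmarsch.
\newblock Contingency and knowing whether.
\newblock {\em The Review of Symbolic Logic}, 8(1):75--107, 2015.

\bibitem{HS08}
E.~Hemaspaandra and H.~Schnoor.
\newblock On the complexity of elementary modal logics.
\newblock In {\em Proceedings of STACS 2008}, 2008. Full version: arXiv:0802.1884.

\bibitem{HS11}
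E.~Hemaspaandra and H.~Schnoor.
\newblock A universally defined undecidable unimodal logic.
\newblock In {\em Proceedings of MFCS 2011}, 2011.

\bibitem{Kruskal60}
J.~B. Kruskal.
\newblock Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture.
\newblock {\em Transactions of the American Mathematical Society}, 95:210--225, 1960.

\bibitem{MO12}
J.~Michaliszyn and J.~Otop.
\newblock Decidable elementary modal logics.
\newblock In {\em Proceedings of LICS 2012}, 2012.

\bibitem{MOK15}
J.~Michaliszyn, J.~Otop, and E.~Kiero\'nski.
\newblock On the decidability of elementary modal logics.
\newblock {\em ACM Transactions on Computational Logic}, 17(1), Article~2, 2015.

\bibitem{MR66}
H.~Montgomery and R.~Routley.
\newblock Contingency and non-contingency bases for normal modal logics.
\newblock {\em Logique et Analyse}, 9:318--328, 1966.

\bibitem{Rabin69}
M.~O. Rabin.
\newblock Decidability of second-order theories and automata on infinite trees.
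\newblock {\em Transactions of the American Mathematical Society}, 141:1--35, 1969.

\bibitem{SWZ26}
B.~Sierra Miranda, Y.~Wang, and L.~Zenger.
\newblock Proof theory for non-contingency logic.
\newblock arXiv:2609.38975, 2026.

\end{thebibliography}

\end{document}
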